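# Continuous and randomized defensive forecasting: the price of unification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster can defend himself against a gambler (Sceptic) whose bets are lower semicontinuous in the forecast. With randomization, he can also defend himself against bets that are continuous in the outcome. We show that on an infinite compact outcome space he can never do both at once, and we find exactly how much he must concede. Under optimal play, Sceptic's capital grows by the factor $e$ per round. The factor is $e/(e-1)$ if each of the two bets must be covered by its own share of the capital, and $e^{1/e}$ if money cannot be moved between the shares. These factors are the same for all infinite compact spaces, and the forecaster needs arbitrarily little randomization.

## 1 Introduction

Deterministic forecasts that withstand a semicontinuous test go back to Levin [9]; see also [6, 8, 16]. Randomized forecasts that withstand discontinuous tests go back to Foster and Vohra [5], with general versions in [12, 15].

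Vovk [14] derived the second kind of result from the first. For finite outcome spaces his randomized theorem covers every move of Sceptic. For infinite compact spaces his two theorems cover different classes of moves: the first needs regularity in the forecast, and the second in the outcome. He raised the question of weakening the latter condition and showed that a form of upper semicontinuity suffices.

Later work treats multivalued moves [1], finite-dimensional forecasts [4, 17], and simultaneous defence against several forecast-continuous tests on a compact metric space [10]. Negative results are known for noncompact spaces [6] and for tests with neither kind of regularity [2, 11]. We know of no earlier work on the sum of two moves, one from each of Vovk's classes. Such sums matter because adding Sceptic's strategies is how two laws of probability are enforced together.

A simple example shows the difficulty. Let the outcome $\omega$ lie in $[0,1]$, and let $p$ be the forecast. Sceptic stakes $1/3$ at even odds on the event $p([\omega,1])<1/2$, which is a lower semicontinuous bet. He stakes $2/3$ on a narrow continuous peak at $0$, whose width depends on $p$. Reality chooses a tiny positive $\omega$. If $p(\{0\})>1/2$, the first stake is doubled and the second is at least nearly returned. Otherwise, the second is at least nearly doubled. Either way, Sceptic's unit of capital becomes almost $4/3$, or more.

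This note determines how large the gain can be. Theorem 1 gives strategies for Sceptic, and Theorem 2 shows that their growth rates are optimal. The main new tool is a local version of Levin's theorem, applied repeatedly.

## 2 The combined game

Throughout, $\Omega$ is a nonempty compact Hausdorff space. We write $\mathcal P$ for the compact convex set of Baire probability measures on $\Omega$ with the weak\* topology, and $\mathcal P^{\rm fin}$ for its dense subset of finitely supported measures. The integral of $h$ with respect to $\mu$ is denoted $\mu(h)$. For finitely supported $\mu$ it is a sum, so $h$ need not be measurable. For a function $S(\omega,p)$ we put $S_p:=S(\cdot,p)$.

A function $S:\Omega\times\mathcal P\to\mathbb R$ is a move

- of *type I* if it is jointly lower semicontinuous and $p(S_p)\le0$ for all $p\in\mathcal P^{\rm fin}$;
- of *type II* if $S_p$ is continuous and $p(S_p)\le0$ for all $p\in\mathcal P$.

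Type II moves are those of the randomized game in [14]. Type I moves are covered by the following result ([9]; [14, Theorem 1]).

**Levin's Theorem.** *If $S:\Omega\times\mathcal P\to\mathbb R$ is lower semicontinuous in $p$ and $p(S_p)\le0$ for all $p\in\mathcal P^{\rm fin}$, then $S_{p^*}\le0$ everywhere for some $p^*\in\mathcal P$.*

We modify Vovk's randomized game by giving Sceptic one move of each type. The support of a finitely supported probability measure $P$ on $\mathcal P$ is denoted $\mathrm D(P)$.

**COMBINED GAME**

**Players:** Sceptic, Forecaster, Reality, Random Number Generator

**Protocol:**

Sceptic chooses $\mathcal K'_0,\mathcal K''_0\ge0$ with sum $\mathcal K_0=1$, and $\mathcal F_0:=1$.

FOR $n=1,2,\dots$:

1. Sceptic chooses $S'_n$ of type I and $S''_n$ of type II.
2. Forecaster chooses a finitely supported probability measure $P_n$ on $\mathcal P$.
3. Reality chooses $\omega_n\in\Omega$.
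4. Forecaster chooses $f_n:\mathcal P\to[-\mathcal F_{n-1},\infty)$ with $P_n(f_n)\le0$.
5. Random Number Generator chooses $p_n\in\mathrm D(P_n)$.
6. $\mathcal K'_n:=\mathcal K'_{n-1}+S'_n(\omega_n,p_n)$ and $\mathcal K''_n:=\mathcal K''_{n-1}+S''_n(\omega_n,p_n)$.
7. $\mathcal K_n:=\mathcal K'_n+\mathcal K''_n$ and $\mathcal F_n:=\mathcal F_{n-1}+f_n(p_n)$.

**Restriction on Sceptic:** One of the following is imposed, with inequalities holding on all of $\Omega\times\mathcal P$.

- **(R1)** *Joint account:* $S'_n+S''_n\ge-\mathcal K_{n-1}$.
- **(R2)** *Two accounts with transfers:* $S'_n\ge-a_n$ and $S''_n\ge-b_n$ for some $a_n,b_n\ge0$ with sum $\mathcal K_{n-1}$.
- **(R3)** *Separate accounts:* $S'_n\ge-\mathcal K'_{n-1}$ and $S''_n\ge-\mathcal K''_{n-1}$.

**Winner:** Forecaster, provided $\mathcal F_n\to\infty$ or $\sup_n\mathcal K_n<\infty$.

All moves are public. A large $\mathcal K_n$ is evidence against the forecasts, and a large $\mathcal F_n$ is evidence that the $p_n$ were not sampled from the $P_n$. Restriction (R1) is the usual ban on risking bankruptcy, while (R3) describes two testers working independently. We associate the following constants with the restrictions:

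| | (R1) | (R2) | (R3) |
|---|---|---|---|
| $\lambda$ | $e\approx2.718$ | $e/(e-1)\approx1.582$ | $e^{1/e}\approx1.445$ |

If $\Omega$ is finite, every type I move is of type II. Theorem 2 of [14] then lets Forecaster ensure $\mathcal K_n\le(1+\epsilon)\mathcal F_n$ for any given $\epsilon>0$.

## 3 Limits of defensive forecasting

**Theorem 1.** *Let $\Omega$ be infinite and $\epsilon\in(0,1)$. Under each of the three restrictions, Sceptic and Reality have strategies that guarantee*
$$\mathcal K_n\ge(1-\epsilon)\lambda^n\quad\text{for all }n.$$

The guarantee holds whatever Random Number Generator does. Since he can always choose $p_n$ with $f_n(p_n)\le0$, Forecaster has no winning strategy.

**Proof of Theorem 1:** An infinite Hausdorff space contains a sequence of disjoint nonempty open sets. Pick $x_i$ in the $i$th set and a continuous $\varphi_i:\Omega\to[0,1]$ that equals $1$ at $x_i$ and vanishes outside that set. Then $\varphi:=\sum_{i\ge1}2^{-i}\varphi_i$ is continuous and $\varphi(x_i)=2^{-i}$. Put
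$$t_y(p):=1-p(e^{-y\varphi})\quad(y\ge0),\qquad t(p):=p\{\varphi>0\}.$$
The function $t_y(p)$ is jointly continuous in $(y,p)$, is less than $1$, and increases to $t(p)$ as $y\to\infty$.

Let $g:[0,1]\to[0,\infty)$ be continuous and nonincreasing with integral $1$, and let $G(t):=\int_0^tg$. (Such functions are the standard means of turning p-values into bets [13].) For a positive integer $L$, define
$$X^L(\omega,p):=\int_0^Lg(t_y(p))\,\varphi(\omega)e^{-y\varphi(\omega)}\,dy,\qquad X:=\sup_LX^L,\qquad Z^L(\omega,p):=\frac{e^{-L\varphi(\omega)}}{1-t_L(p)}.$$
The functions $X^L$ and $Z^L$ are jointly continuous, and $0\le X^L\le g(0)$. So $X$ is bounded, jointly lower semicontinuous, and Baire measurable in $\omega$. Since $\partial t_y(p)/\partial y=p(\varphi e^{-y\varphi})$, Fubini's theorem gives, for every $p\in\mathcal P$,
$$p(X^L_p)=G(t_L(p)),\qquad p(X_p)=G(t(p))\le1,\qquad p(Z^L_p)=1.\tag{1}$$
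Moreover, for fixed $p$ and $L$,
$$X(x_i,p)\ge g(t(p)),\qquad \lim_{i\to\infty}X^L(x_i,p)=0,\qquad \lim_{i\to\infty}Z^L(x_i,p)=\frac1{1-t_L(p)}.\tag{2}$$

Fix a round $n$, and set $\eta:=\epsilon2^{-n}$ and $\tau:=1-1/e$. We abbreviate $t(p)$ and $t_L(p)$ to $t$ and $t_L$. The moves below involve an integer $L=L(p)$, to be chosen at the end. By (1), they are of the required types however $L$ depends on $p$.

*Case (R1).* Let $g(t):=e(1+\ln(1-t))$ for $t\le\tau$ and $g(t):=0$ for $t>\tau$. Then $G(t)=-e(1-t)\ln(1-t)$ for $t\le\tau$, and $G(t)=1$ for $t\ge\tau$. Sceptic plays
$$S'_n:=\mathcal K_{n-1}(X-1),\qquad S''_n:=\mathcal K_{n-1}\bigl(G(t_L)Z^L-X^L\bigr).$$
Thus he spends everything on $X$, sells its continuous part $X^L$, and spends the proceeds on $Z^L$. His capital is multiplied by $X-X^L+G(t_L)Z^L\ge0$, so (R1) holds.

By (2), the lower limit of this factor along $x_i$ is at least $g(t)+G(t_L)/(1-t_L)$. As $L\to\infty$, this bound tends to
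$$g(t)+\frac{G(t)}{1-t}\ge e.$$
Here and in the other two cases, the limit is $\infty$ if $t=1$.

*Case (R2).* Let $b:=1/(e-1)$ and $a:=1-b$, and define $g$ by
$$a\,g(t):=\Bigl(\lambda-\frac b{1-t}\Bigr)^+.$$
The right-hand side vanishes for $t\ge\tau$ and has integral $\lambda\tau-b=a$, as required. Sceptic plays
$$S'_n:=a\mathcal K_{n-1}(X-1),\qquad S''_n:=b\mathcal K_{n-1}(Z^L-1).$$
His capital is multiplied by $aX+bZ^L$. The lower limit of this factor along $x_i$ is at least $ag(t)+b/(1-t_L)$, which tends to $ag(t)+b/(1-t)\ge\lambda$.

*Case (R3).* Let $\theta:=1/e$ and $g(t):=(1-\eta)e(1-t)^{e-1}+\eta$. Sceptic starts with $\mathcal K'_0:=\theta$ and plays
$$S'_n:=\mathcal K'_{n-1}(X-1),\qquad S''_n:=\mathcal K''_{n-1}(Z^L-1).$$
Instead of $\mathcal K_n$ we follow
$$M_n:=\Bigl(\frac{\mathcal K'_n}{\theta}\Bigr)^{\theta}\Bigl(\frac{\mathcal K''_n}{1-\theta}\Bigr)^{1-\theta}.$$
We have $M_0=1$, and $M_n\le\mathcal K_n$ by the weighted inequality of arithmetic and geometric means. On round $n$ this quantity is multiplied by $X^\theta(Z^L)^{1-\theta}$. The lower limit of this factor along $x_i$ is at least $g(t)^\theta(1-t_L)^{\theta-1}$, which tends to
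$$g(t)^\theta(1-t)^{\theta-1}\ge(1-\eta)^\theta e^{1/e}>(1-\eta)\lambda.$$

In each case, let $L(p)$ be the least $L$ for which our bound on the lower limit exceeds $(1-\eta)\lambda$. Since $\mathrm D(P_n)$ is finite, Reality can choose $\omega_n=x_i$ with $i$ so large that the factor exceeds $(1-\eta)\lambda$ for every $p\in\mathrm D(P_n)$. The theorem follows from $\prod_n(1-\epsilon2^{-n})\ge1-\epsilon$. ∎

The function $X(\omega,\cdot)$ is in fact continuous for each $\omega$, being the uniform limit of the $X^L(\omega,\cdot)$. Requiring type I moves to be continuous in the forecast would therefore not help Forecaster.

Nor would it help to allow arbitrary Baire probability measures $P_n$. The function $L(p)$ is Baire measurable, so for large $i$ the factor at $x_i$ exceeds $(1-\eta)\lambda$ with $P_n$-probability at least $1-\eta$.

## 4 Combined defensive forecasting

It is not obvious that Sceptic's gain is bounded at all. The sum $S'_n+S''_n$ is lower semicontinuous in $\omega$, but this property alone gives no bound. Indeed, for any $M$, the payoff $M\mathbf 1_{\{\varphi>0\}}e^{-L\varphi}$ costs at most $1$ if $L=L(p)$ is large enough, and it tends to $M$ along $x_i$. Nevertheless, the strategies of Section 3 cannot be improved.

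**Theorem 2.** *Let $\epsilon>0$, and let $\mathcal A_1,\mathcal A_2,\dots$ be open covers of $\mathcal P$. Forecaster can keep each $\mathrm D(P_n)$ inside a single element of $\mathcal A_n$ while guaranteeing the following for all $n$.*

- *Under (R1) or (R2): $\mathcal K_n\le(1+\epsilon)\lambda^n\mathcal F_n$.*
- *Under (R3), for any given $\Lambda>e^{1/e}$: $(\mathcal K_n/\Lambda^n)^\gamma\le2(1+\epsilon)\mathcal F_n$, where $\gamma\in(0,1)$ depends only on $\Lambda$.*

As in [14], the covers express that the randomization can be as slight as we wish. Together, the two theorems give the exact growth rates.

**Corollary 1.** *Let $\Omega$ be infinite. Under each restriction, $\lambda$ is the infimum of the numbers $\Lambda>0$ for which Forecaster can guarantee that $\mathcal F_n$ is unbounded or $\mathcal K_n/\Lambda^n$ is bounded.*

The idea behind Theorem 2 is as follows. Suppose Forecaster expects outcomes distributed approximately as $q$. He replaces $q$, a small portion at a time, by nearby finitely supported measures placed where the type I bet pays most. Lower semicontinuity obliges that bet to go on paying on the portions already replaced, so its budget is gradually used up. Meanwhile, replacing a fraction $t$ of $q$ lets a nonnegative type II payoff gain at most the factor $1/(1-t)$. Forecaster stops at the best moment.

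We need three lemmas. The first localizes Levin's theorem.

**Lemma 1.** *Let $U\subseteq\mathcal P$ be open and $q\in U$. Suppose that $Y:\Omega\times U\to[0,\infty)$ is lower semicontinuous in its second argument and that $r(Y_r)\le c<\infty$ for all $r\in U\cap\mathcal P^{\rm fin}$. For every $\eta>0$ there is $s\in U$ such that:*

- *$q(h)\le c+\eta$ for some continuous $h\ge Y_s$;*
- *$s(\ell)\le c$ for every continuous $\ell\le Y_s$.*

**Proof** By the definition of the weak\* topology, there are a continuous $\psi:\Omega\to\mathbb R^d$ and $\rho>0$ such that
$$\{r\in\mathcal P:\|r(\psi)-q(\psi)\|_\infty\le2\rho\}\subseteq U.\tag{3}$$
Partition $\mathbb R^d$ into half-open cubes of side $\rho$. The distribution of each coordinate of $\psi$ under $q$ has at most countably many atoms, so we can shift the grid to make the preimages of all boundaries $q$-null. Let $B_1,\dots,B_m$ be the cubes that meet $\psi(\Omega)$, and put
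$$W_i:=\psi^{-1}(B_i),\qquad w_i:=(1-\kappa)q(W_i)+\kappa/m.$$
Here $\kappa\in(0,1)$ is so small that $2\kappa\max_\omega\|\psi(\omega)\|_\infty\le\rho$ and $c/(1-\kappa)<c+\eta$.

For $\xi\in W_1\times\dots\times W_m$, let $\mu_\xi$ be the measure giving weight $w_i$ to $\xi_i$. Every $\mu_\xi$ lies in the closed convex set on the left of (3). So the closed convex hull $C$ of the $\mu_\xi$ is a compact subset of $U$. Consider its closed subsets
$$E_\xi:=\{r\in C:\mu_\xi(Y_r)\le c\}.$$

Let $\Xi$ be a nonempty finite set of tuples. For a probability measure $\pi$ on $\Xi$, put $r_\pi:=\sum_\xi\pi(\xi)\mu_\xi\in C\cap\mathcal P^{\rm fin}$. The function
$$(\xi,\pi)\mapsto\mu_\xi(Y_{r_\pi})-c$$
is lower semicontinuous in $\pi$, and its $\pi$-mean is $r_\pi(Y_{r_\pi})-c\le0$. Levin's theorem for the outcome space $\Xi$ shows that the sets $E_\xi$, $\xi\in\Xi$, have a common point. By compactness, some $s$ belongs to all $E_\xi$.

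If $\ell\le Y_s$ is continuous, then $\mu_\xi(\ell)\le c$ for all $\xi$. Since $s\in C$, this gives $s(\ell)\le c$.

Finally, put $y_i:=\sup_{W_i}Y_s$. Taking the supremum over $\xi$ in $\mu_\xi(Y_s)\le c$ gives $\sum_iw_iy_i\le c$. Hence all $y_i$ are finite and $\sum_iq(W_i)y_i<c+\eta$. For $\sigma>0$, the function
$$h(\omega):=\sum_iy_i\bigl(1-\operatorname{dist}(\psi(\omega),B_i)/\sigma\bigr)^+$$
is continuous and dominates $Y_s$. Since the boundaries are null, $q(h)\to\sum_iq(W_i)y_i$ as $\sigma\to0$. It suffices to take $\sigma$ small. ∎

The second lemma carries out the gradual replacement of $q$.

**Lemma 2.** *Let $N\subseteq\mathcal P$ be open and $q\in N$. Suppose that $X:\Omega\times N\to[0,\infty)$ is lower semicontinuous in its second argument and that $p(X_p)\le a$ for all $p\in N\cap\mathcal P^{\rm fin}$. For every integer $k\ge1$ and every $\eta>0$ there are $p_j\in N$, continuous functions $h_j\ge X_{p_j}$, and numbers $g_j\ge q(h_j)\ge0$, for $j=1,\dots,k$, such that, with $G_j:=(g_1+\dots+g_j)/k$:*

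*(a) $G_k\le a+2\eta$;*

*(b) $\nu_j:=p_j-(1-j/k)q$ is a nonnegative measure;*

*(c) $\nu_j(\ell)\le G_j$ for every continuous $\ell\le X_{p_j}$.*

**Proof** Along with these objects, we construct numbers $c_j$ and finitely supported nonnegative measures $R_j$ of total mass $j$ such that
$$\frac{R_j}k+\Bigl(1-\frac jk\Bigr)q\ \in\ N_j:=\{p\in N:R_j(X_p)>c_j-\eta\}.\tag{4}$$
The sets $N_j$ are open by lower semicontinuity. We start with $R_0:=0$ and $c_0:=0$.

At step $j\ge1$, define the continuous map $T:\mathcal P\to\mathcal P$ by
$$T(r):=\frac{R_{j-1}+r}k+\Bigl(1-\frac jk\Bigr)q.$$
By (4) for $j-1$, the open set $U:=T^{-1}(N_{j-1})$ contains $q$. For $r\in U$, put
$$Y(\omega,r):=X(\omega,T(r))+R_{j-1}(X_{T(r)}),$$
and let
$$c_j:=\sup_{r\in U\cap\mathcal P^{\rm fin}}r(Y_r)=\sup_{r\in U\cap\mathcal P^{\rm fin}}(R_{j-1}+r)(X_{T(r)}).$$

We claim that $c_j\le ka$. Fix $r\in U\cap\mathcal P^{\rm fin}$, and replace $q$ in the formula for $T(r)$ by a net of finitely supported measures converging to $q$. This gives finitely supported measures $p'\to T(r)$ that eventually lie in $N$. As $X\ge0$, they then satisfy
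$$(R_{j-1}+r)(X_{p'})\le k\,p'(X_{p'})\le ka.$$
The claim follows by lower semicontinuity.

Choose $r\in U\cap\mathcal P^{\rm fin}$ with $r(Y_r)>c_j-\eta$ and set $R_j:=R_{j-1}+r$. This ensures (4).

Next, let $s$ and $h$ be given by Lemma 1 with $c=c_j$, and put
$$p_j:=T(s),\qquad A:=R_{j-1}(X_{p_j}),\qquad h_j:=h-A,\qquad g_j:=c_j-c_{j-1}+2\eta.$$
Since $Y_s=X_{p_j}+A$, we have $h_j\ge X_{p_j}$. Since $p_j\in N_{j-1}$, we have $A>c_{j-1}-\eta$, and so $q(h_j)\le g_j$.

Telescoping gives $kG_j=c_j+2j\eta$, which implies (a). Statement (b) holds because $\nu_j=(R_{j-1}+s)/k$. For (c), note that $\ell+A\le Y_s$. The second conclusion of Lemma 1 then gives
$$k\nu_j(\ell)\le A+s(\ell)\le c_j\le kG_j.\qquad∎$$

The third lemma is Vovk's smearing argument [14], adapted to our purpose. Say that $\Phi:\Omega\times\mathcal P\to\mathbb R$ has *local price at most $v$* if, for every $q\in\mathcal P$, every open $N\ni q$ and every $\delta>0$, there are $p\in N$ and a continuous $H\ge\Phi_p$ with $q(H)<v+\delta$.

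**Lemma 3.** *Suppose $\Phi$ has local price at most $v$. For every open cover $\mathcal A$ of $\mathcal P$ and every $\delta>0$, there is a probability measure $P$, supported by a finite subset of one element of $\mathcal A$, such that $\int\Phi(\omega,p)P(dp)\le v+\delta$ for all $\omega$.*

**Proof** Let $\mathcal B$ be an open star refinement of $\mathcal A$ [3, Theorem 5.1.12]. In particular, the union of the elements of $\mathcal B$ containing any given point lies in one element of $\mathcal A$. For each $q$, choose $B_q\in\mathcal B$ containing $q$. Then choose $p_q\in B_q$ and a continuous $H_q\ge\Phi_{p_q}$ with $q(H_q)<v+\delta$.

The open sets $\{r\in B_q:r(H_q)<v+\delta\}$ cover $\mathcal P$. Take a finite subcover, indexed by $q\in I$, and a continuous partition of unity $(\chi_q)_{q\in I}$ subordinate to it. Levin's theorem applies to
$$S(\omega,r):=\sum_{q\in I}\chi_q(r)H_q(\omega)-v-\delta$$
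and gives $r^*$ with $S_{r^*}\le0$. Let $P$ choose $p_q$ with probability $\chi_q(r^*)$. The required inequality follows. If $\chi_q(r^*)>0$, then $B_q$ contains both $p_q$ and $r^*$, so $\mathrm D(P)$ lies in one element of $\mathcal A$. ∎

**Proof of Theorem 2:** Fix a round $n$ and omit the index from $S'_n$ and $S''_n$. In each case we first bound a local price. To that end, fix $q$, an open $N\ni q$, and $\eta>0$.

*Case (R1).* Put $K:=\mathcal K_{n-1}$. We show that $\Phi:=K+S'+S''\ge0$ has local price at most $eK$. Subtracting $p(S''_p)$ from $S''_p$ only increases $\Phi$, so we may assume that $p(S''_p)=0$ for all $p$. Write $\Phi=X+Z$, where
$$X_p:=K+S'_p+S''_q+\eta,\qquad Z_p:=S''_p-S''_q-\eta.$$
The function $X$ is jointly lower semicontinuous, and $X_q=\Phi_q+\eta>0$. Since $\Omega$ is compact, we can shrink $N$ so that $X>0$ on $\Omega\times N$. Shrinking it further, we may assume that $|p(S''_q)|<\eta$ for $p\in N$. Then
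$$p(X_p)\le K+2\eta\quad(p\in N\cap\mathcal P^{\rm fin}),\qquad p(Z_p)\le0\quad(p\in N).$$

Apply Lemma 2 with $a=K+2\eta$ and a large $k$. The functions $H_j:=h_j+Z_{p_j}$ are continuous and dominate $\Phi_{p_j}$. Since $\Phi\ge0$, the continuous function $-Z_{p_j}$ is at most $X_{p_j}$. So (c) gives
$$(1-j/k)\,q(Z_{p_j})=p_j(Z_{p_j})+\nu_j(-Z_{p_j})\le G_j.$$
Let $u:=\min_{1\le j<k}q(H_j)$ and $G_0:=0$. For $1\le j<k$ we obtain $u\le k(G_j-G_{j-1})+kG_j/(k-j)$, or equivalently
$$\frac{u}{k(k-j+1)}\le\frac{G_j}{k-j}-\frac{G_{j-1}}{k-j+1}.$$
Sum this over $j=1,\dots,k-m$, where $m:=\lceil k/e\rceil$, and multiply by $m$:
$$u\cdot\frac mk\sum_{i=m+1}^k\frac1i\le G_{k-m}\le G_k\le K+4\eta.$$
The coefficient of $u$, familiar from the secretary problem [7], tends to $1/e$ as $k\to\infty$. Taking $\eta$ small and $k$ large proves the claim.

*Case (R2).* Put $a:=a_n$, $b:=b_n$, $X:=a+S'\ge0$ and $Z:=b+S''\ge0$. We show that $\Phi:=X+Z$ has local price at most $\lambda(a+b)$. Apply Lemma 2 to $X$. Since $Z\ge0$ and $p_j(Z_{p_j})\le b$, statement (b) gives
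$$q(Z_{p_j})\le\frac b{1-j/k}\qquad(1\le j<k).\tag{5}$$
Let $H_j:=h_j+Z_{p_j}\ge\Phi_{p_j}$, and let $J:=\lfloor\tau k\rfloor$ for a fixed $\tau\in(0,1)$. Averaging over $j\le J$, we get
$$\min_{j\le J}q(H_j)\le\frac kJ\Bigl(a+2\eta+b\sum_{j=1}^J\frac1{k-j}\Bigr).$$
As $k\to\infty$ and $\eta\to0$, the right-hand side tends to
$$\frac{a-b\ln(1-\tau)}\tau.\tag{6}$$
For $\tau=1-1/e$ this equals $\lambda(a+b)$.

*Case (R3).* Define $X$ and $Z$ as in the previous case, with $a:=\mathcal K'_{n-1}$ and $b:=\mathcal K''_{n-1}$. We show that $\Phi:=X^\gamma+Z^\gamma$ has local price at most $\Lambda^\gamma(a^\gamma+b^\gamma)$ for a suitable $\gamma$.

Let $\pi_1,\dots,\pi_{k-1}$ be probabilities proportional to $(1-j/k)^{e-1}$. By convergence of Riemann sums, as $k\to\infty$,
$$\sum_j\pi_j\ln(k\pi_j)\to\int_0^1ex^{e-1}\ln(ex^{e-1})\,dx=\frac1e,$$
$$-\sum_j\pi_j\ln(1-j/k)\to-\int_0^1ex^{e-1}\ln x\,dx=\frac1e.$$
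Fix $k$ for which both left-hand sides are less than $\ln\Lambda$. Power means tend to the geometric mean as their order tends to $0$. We can therefore fix $\gamma\in(0,1)$, depending only on $\Lambda$, such that
$$\Bigl(\sum_j\pi_j(k\pi_j)^{\gamma/(1-\gamma)}\Bigr)^{1-\gamma}\le\Lambda^\gamma,\qquad\sum_j\pi_j(1-j/k)^{-\gamma}\le\Lambda^\gamma.\tag{7}$$

Apply Lemma 2 to $X$ and put $H_j:=h_j^\gamma+Z_{p_j}^\gamma\ge\Phi_{p_j}$. Jensen's inequality and (5) give
$$q(H_j)\le g_j^\gamma+b^\gamma(1-j/k)^{-\gamma}.$$
By Hölder's inequality, (a), and the first part of (7),
$$\sum_j\pi_jg_j^\gamma=\sum_j(g_j/k)^\gamma\,\pi_jk^\gamma\le(a+2\eta)^\gamma\Lambda^\gamma.$$
With the second part of (7), this yields $\min_{j<k}q(H_j)\le\Lambda^\gamma\bigl((a+2\eta)^\gamma+b^\gamma\bigr)$. Taking $\eta$ small proves the claim.

*Forecaster's strategy.* Under (R1) and (R2), set $Q_n:=\mathcal K_n/\lambda^n$. Under (R3), set
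$$Q_n:=\Lambda^{-\gamma n}\,\frac{(\mathcal K'_n)^\gamma+(\mathcal K''_n)^\gamma}{(\mathcal K'_0)^\gamma+(\mathcal K''_0)^\gamma}\ \ge\ \frac12\Bigl(\frac{\mathcal K_n}{\Lambda^n}\Bigr)^\gamma.$$
In all cases $Q_0=1$ and $Q_n\ge0$. Once Sceptic has moved on round $n$, we can regard $Q_n$ as a function $Q_n(\omega,p)$ of the coming outcome and forecast. We have shown that its local price is at most $Q_{n-1}$. By Lemma 3, Forecaster can choose $P_n$, supported inside one element of $\mathcal A_n$, such that
$$\int Q_n(\omega,p)P_n(dp)\le Q_{n-1}+\epsilon2^{-n}\quad\text{for all }\omega.$$
Following [14, 15], he then plays
$$f_n(p):=\frac{Q_n(\omega_n,p)-Q_{n-1}-\epsilon2^{-n}}{1+\epsilon},$$
so that $P_n(f_n)\le0$. By induction, $\mathcal F_n=(Q_n+\epsilon2^{-n})/(1+\epsilon)$. This is nonnegative for every value of $p$, so the moves are legal. It also gives $Q_n\le(1+\epsilon)\mathcal F_n$, which implies both assertions. ∎

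## 5 Discussion

Under (R2), the proofs also give the exact value of a single round for any prescribed stakes $a,b>0$. It is the root $v>b$ of
$$v-b\ln(v/b)=a+b.$$
For the upper bound, take $\tau=1-b/v$ in (6). For the lower bound, take $a\,g(t)=(v-b/(1-t))^+$ in the proof of Theorem 1. This value tends to $a$ as $b\to0$ and to $b$ as $a\to0$, in agreement with the two theorems of [14]. It exceeds $a+b$ whenever both stakes are positive.

The joint lower semicontinuity of type I moves was used only in case (R1) of Theorem 2. Under (R2) and (R3), the results hold unchanged for moves that are lower semicontinuous in the forecast alone, with no measurability in the outcome. We have not determined whether the constant $e$ persists for this wider class on every compact space.
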